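# Robust preconditioners for saddle point systems with trace constraints of arbitrary codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two elliptic problems, posed on a polytope and on an embedded piecewise flat structure, are tied together by a Lagrange multiplier. We assume measure and Poincaré conditions that admit branching and dense networks, and linear elements that are quasi-uniform near the structure. If the meshes match, or the bulk mesh is sufficiently finer, we prove in every codimension that the Schur complement is uniformly equivalent to an explicit function of the Laplacian on the structure. For 3D–1D coupling this function contains a logarithm, and no positive combination of fractional powers can replace it. A correction on one layer of elements removes the condition relating the two meshes. For circle averages around a nondegenerate network of straight vessels of equal radius, we obtain stability uniformly in the radius, both for the continuous problem and for bulk meshes sufficiently finer than the network mesh.

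**Key words.** preconditioning, saddle point problem, Lagrange multipliers, 3D–1D coupling

**AMS subject classifications.** 65F08, 65N30

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ contain a structure $\Gamma$ of dimension $d$ and codimension $k=n-d\ge1$. Our subject is the system

$$
\begin{aligned}
-\Delta u+\epsilon T^*p&=f&&\text{in }\Omega,\\
-\Delta_\Gamma v+\alpha v-p&=g&&\text{on }\Gamma,\\
\epsilon Tu-v&=0&&\text{on }\Gamma,
\end{aligned}\tag{1.1}
$$

with homogeneous Dirichlet conditions on $\partial\Omega$ and $\Gamma\cap\partial\Omega$. Here $\epsilon>0$, $0\le\alpha\le1$, and $p$ is a Lagrange multiplier. The operator $T$ is either the trace on $\Gamma$ or, for a network in $\mathbb R^3$, the average $T_\rho$ over circles of radius $\rho$. Constant diffusivities can be scaled into $\epsilon$. The 3D–1D case is a prototype for models of blood vessels in tissue.

Kuchta, Nordaas, Verschaeve, Mortensen and Mardal [12] treated codimension one. With $\Lambda=-\Delta_\Gamma+\alpha$ and $\alpha=0$, their Theorem 3.1 says that (1.1) is well posed, uniformly in $\epsilon$, when the multiplier is measured by $\epsilon^2\Lambda^{-1/2}+\Lambda^{-1}$. Operator preconditioning [13] then gives their block diagonal *$Q$-cap preconditioner*, whose bulk block is the plain Laplacian. They left open 3D–1D coupling, disjoint substructures and unfitted meshes.

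For the 3D–1D trace, Kuchta, Mardal and Mortensen [11] conjectured from experiments that some negative power of $\Lambda$ gives bounded condition numbers, and they used $\Lambda^{-0.14}$. For circle averages of fixed radius, well-posedness with a multiplier in $H^{-1/2}$ was proved in [10]. Dimola, Kuchta, Mardal and Zunino [8] derived from it a preconditioner that is robust in the material parameters, but found that it deteriorates as $\rho\to0$. Augmented Lagrangian methods [2] and multigrid for metric-perturbed problems [6] take a different route, in which the coupling enters the bulk solver.

We extend the theorem of [12] by means of the function

$$
\sigma_\delta(\lambda)=\epsilon^2\int_\delta^\infty\frac{t^{1-k}}{1+t^2\lambda}\,dt+\frac{1+\epsilon^2\ell^{-k}}{\lambda}.\tag{1.2}
$$

Here $\ell$ is the spacing of the structure and $\delta=\rho+H$, where $H$ is the bulk mesh size near $\Gamma$ and $\rho=0$ for the trace. The integral equals $\frac\pi2\lambda^{-1/2}$ for $k=1$, $\delta=0$, and it equals $\frac12\log(1+\delta^{-2}\lambda^{-1})$ for $k=2$. Let $h$ be the mesh size on $\Gamma$. Under the geometric and mesh assumptions of §2 we prove the following. The constants in items 1–3 are independent of $\epsilon,h,H,\rho$ and $\ell$.

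1. For the trace in any codimension, the Schur complement is equivalent to $\sigma_H(\Lambda)$ if the meshes match or $H/h$ is below a fixed constant (Theorem 3.5). For the continuous problem with $k=1$ it is equivalent to $\sigma_0(\Lambda)$ (Theorem 3.3).
2. For circle averages on a network of straight branches, it is equivalent to $\sigma_\delta(\Lambda)$ plus an explicit branchwise term. This holds for the continuous problem, and for the discrete one if $H/h$ is below a fixed constant (Theorems 3.3 and 3.5). In this setting it removes the dependence on the radius found in [8].
3. For the trace, a local correction gives a robust preconditioner for unfitted meshes with any ratio $H/h$ (Theorem 4.1).
4. For a fixed network in $\mathbb R^3$ with matched meshes, the best Schur complement condition number attainable with positive combinations of powers of $\Lambda$ is of order $\log(1/h)/\log\log(1/h)$ at fixed $\epsilon$ (Theorem 3.8). This disproves the conjecture of [11].

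A logarithm in codimension two is familiar in special cases. It appears in the Bessel symbols of slender body theory, see Ohm [15] for a single filament. Logarithmic bounds for the extreme eigenvalues appear in the edge lemmas of domain decomposition [18] and in the sine series calculation of [11, Remark 3.1]. Our contribution is the two-sided bound on the whole space, for general networks. The proofs use multilevel norm equivalences [3, 16]. Combining a Poincaré inequality on a network with an auxiliary bulk grid is an idea of Görtz, Hellman and Målqvist [9], and the condition that $H/h$ be small goes back to Babuška [1].

Section 2 fixes the assumptions and collects tools. The $Q$-cap preconditioner is analyzed in §3 and its local correction in §4. Section 5 treats computational costs.

## 2. Preliminaries

Let $\Omega$ be a bounded Lipschitz polytope. Functions in $H^1_0(\Omega)$ are extended by zero, and $|u|_1=\|\nabla u\|_{0,\Omega}$. Let $\Gamma\subset\overline\Omega$ be a finite simplicial complex of pure dimension $d\ge1$ that meets $\partial\Omega$ in a set of lower dimension. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Gamma)$. The space $V$ is the $H^1(\Gamma)$-closure of the Lipschitz functions that vanish on $\Gamma\cap\partial\Omega$. We set

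$$
a_D(v)=\int_{\Gamma\cap D}|\nabla_\Gamma v|^2+\alpha v^2,\qquad a(v)=a_{\mathbb R^n}(v).
$$

**Assumption 2.1.** There are $0<\ell\le\operatorname{diam}\Omega$ and $C_0\ge1$ such that:

- (G1) $C_0^{-1}r^d\le|\Gamma\cap B(y,r)|\le C_0r^d$ for $y\in\Gamma$ and $r\le\ell$.
- (G2) $\operatorname{dist}(y,\Gamma)\le\ell$ for $y\in\Omega$.
- (G3) $\int_{\Gamma\cap B}|v-v_B|^2\le C_0r^2a_{C_0B}(v)$ for all $v\in V$ and all open balls $B$ of radius $r$. Here $v_B$ is the mean over $\Gamma\cap B$ if $B\subset\Omega$, and $v_B=0$ otherwise.

This assumption is in force throughout. The next one is made whenever $T=T_\rho$.

**Assumption 2.2.** We have $(n,d)=(3,1)$ and $0<\rho\le\ell$. The set $\Gamma$ is a union of segments $e$ of length at least $\rho$, called *branches*, any two of which share at most one point. In cylindrical coordinates $(s,r,\theta)$ about $e$, put

$$
\Sigma_e=\{s\in e,\ r=\rho\},\qquad T_\rho u(s)=\frac1{2\pi}\int_0^{2\pi}u(s,\rho,\theta)\,d\theta .
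$$

An end of $e$ is *clamped* if the normal disc of radius $\rho$ there lies in $\partial\Omega$. There is $c_0\in(0,\frac12]$ such that each $s_0\in e$ admits an angle $\theta_0$ for which the box

$$
|s-s_0|<c_0\rho,\qquad|r-\rho|<c_0\rho,\qquad|\theta-\theta_0|<c_0,
$$

with the points at or beyond a clamped end of $e$ removed, lies in $\Omega$ and misses $\Sigma_{e'}$ for all $e'\ne e$.

Thus the tubes may intersect at junctions. Appendix A verifies both assumptions for fixed networks under mild conditions, and uniformly for arbitrarily fine cubic lattices.

The constants in $\lesssim$ and $\simeq$ depend only on $\Omega,d,C_0,c_0$ and the constants in the mesh conditions below. Taking a large ball in (G3) gives $\|v\|^2\lesssim a(v)$.

**Spaces on $\Gamma$.** Let $V_h$ be either $V$ or its subspace of continuous piecewise linear functions on a quasi-uniform mesh of size $h\le\ell$. Ends of branches are mesh nodes. Let $\Pi$ be the $L^2(\Gamma)$ projection onto $V_h$, with $\Pi=I$ if $V_h=V$. In the finite element case we assume the standard estimates

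$$
a(\Pi v)\lesssim a(v),\tag{2.1}
$$

$$
\|v-\Pi v\|^2\lesssim h^2a(v),\qquad a(v_h)\lesssim h^{-2}\|v_h\|^2,\tag{2.2}
$$

for $v\in V$ and $v_h\in V_h$. On a network they follow from quasi-uniformity by nodal interpolation and the inverse inequality.

Let $\Lambda$ be the self-adjoint operator of the form $a$ on $V_h$. For $q\in V_h$ put

$$
\|q\|_f^2=(f(\Lambda)q,q),\qquad\|q\|_{-1}^2=(\Lambda^{-1}q,q),\qquad R_t(q)=((1+t^2\Lambda)^{-1}q,q).
$$

Since $(q,v)=(q,\Pi v)$, estimate (2.1) gives, for all $v\in V$,

$$
(q,v)^2\lesssim R_t(q)\big(\|v\|^2+t^2a(v)\big),\qquad(q,v)^2\lesssim\|q\|_{-1}^2\,a(v).\tag{2.3}
$$

**Spaces on $\Omega$.** Let $U_H\subset H^1_0(\Omega)$ consist of the continuous piecewise linear functions on a shape-regular triangulation. The elements within distance $\rho$ of $\Gamma$ have diameter $\simeq H$, where $H\le\ell$. Elsewhere the mesh may be graded. The meshes are *matched* if $\Gamma$ is a union of element faces, $V_h=U_H|_\Gamma$ and $h=H$. The Scott–Zhang operator $Z:H^1_0(\Omega)\to U_H$ [17] satisfies $|Zu|_1\lesssim|u|_1$ and $\|u-Zu\|_{0,K}\lesssim\operatorname{diam}(K)|u|_{1,\omega_K}$, where $\omega_K$ is the patch of the element $K$.

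For the analysis only, we use nested linear element spaces $X_0\subset X_1\subset\dots\subset H_0^1(\Omega)$ on uniform refinements of a fixed triangulation. We start at a level such that $X_j$ has mesh size $\simeq t_j:=2^{-j}\ell$. With $P_j$ the $L^2(\Omega)$ projection onto $X_j$, the following hold for $u\in H^1_0(\Omega)$ and $x_j\in X_j$ [3, 16]:

$$
|P_ju|_1+t_j^{-1}\|u-P_ju\|_{0,\Omega}\lesssim|u|_1,\qquad\sum_{j\ge1}t_j^{-2}\|(P_j-P_{j-1})u\|_{0,\Omega}^2\lesssim|u|_1^2,\tag{2.4}
$$

$$
\Big|\sum_jx_j\Big|_1^2\lesssim\sum_jt_j^{-2}\|x_j\|_{0,\Omega}^2.\tag{2.5}
$$

A continuous function and its restriction to $\Gamma$ are denoted by the same letter.

**Lemma 2.3.** *Let $X\subset H^1_0(\Omega)$ be the linear element space of a shape-regular triangulation. Let $\omega$ be a union of closed elements, including all that meet $\Gamma$, each of diameter $\simeq t\lesssim\ell$ and at distance $\lesssim t$ from $\Gamma$.*

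*(a) For $x\in X$ we have $\|x\|^2\lesssim t^{-k}\|x\|_{0,\omega}^2$ and $a(x)\lesssim t^{-k}\|x\|_{1,\omega}^2$.*

*(b) There is a linear map $E:V\to X$ with*

$$
\|Eg\|_{0,\Omega}^2+t^2|Eg|_1^2\lesssim t^k\|g\|^2,\qquad\|Eg\|_{1,\omega}^2\lesssim t^ka(g),
$$

$$
\|g-Eg\|^2+t^2a(g-Eg)\lesssim t^2a(g).
$$

*(c) If every element of $\omega$ meets $\Gamma$, then $\|x\|_{0,\omega}^2\lesssim t^k\|x\|^2+t^2|x|_{1,\omega}^2$ for $x\in X$.*

*Proof.* (a) Combine $|\Gamma\cap K|\lesssim t^d$ with the inverse estimate $\|w\|_{L^\infty(K)}^2\lesssim t^{-n}\|w\|_{0,K}^2$ for $w=x$ and $w=\nabla x$.

(b) For a vertex $z\in\omega\setminus\partial\Omega$, let $y_z$ be a nearest point of $\Gamma$ and let $Eg(z)$ be the mean of $g$ over $\Gamma\cap B(y_z,t)$. At all other vertices set $Eg(z)=0$. By (G1) and bounded overlap, $\sum_z|Eg(z)|^2\lesssim t^{-d}\|g\|^2$. Elements touching $\omega$ have diameter $\simeq t$, so the first estimate follows.

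For $K\subset\omega$ take a ball $B_K$ of radius $\simeq t$ that contains $K$ and the balls used for its vertices, and put $c_K=g_{B_K}$. If a vertex of $K$ lies on $\partial\Omega$, then $c_K=0$. Hence (G1) and (G3) give, at every vertex $z$ of $K$,

$$
|Eg(z)-c_K|^2\lesssim t^{2-d}a_{C_0B_K}(g).
$$

Therefore $|Eg|_{1,K}^2\lesssim t^ka_{C_0B_K}(g)$ and $\int_{\Gamma\cap K}|g-Eg|^2\lesssim t^2a_{C_0B_K}(g)$. The balls $C_0B_K$ have bounded overlap, so we may sum over $K$. The remaining terms are bounded by using $\|g\|^2\lesssim a(g)$ and then (a).

(c) Let $y\in\Gamma\cap K$. By shape regularity there is $c\simeq1$ such that each $y'\in\Gamma\cap B(y,ct)$ lies in an element $K'$ touching $K$. Then $K'\subset\omega$, and

$$
\|x\|_{L^\infty(K)}^2\lesssim x(y')^2+t^{2-n}|x|_{1,\omega_K\cap\omega}^2.
$$

Average over $y'$ using (G1), multiply by $t^n$, and sum over $K$. ∎

## 3. $Q$-cap preconditioner

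Let $U$ be $H^1_0(\Omega)$ or $U_H$, and equip $W=U\times V_h$ with the norm $(|u|_1^2+a(v))^{1/2}$. The operator of (1.1) is

$$
\mathcal A=\begin{bmatrix}A&B^*\\B&0\end{bmatrix},\qquad\langle B(u,v),q\rangle=(q,\epsilon Tu-v),\quad q\in V_h,
$$

where $A$ is the Riesz map of $W$. The Schur complement $S=BA^{-1}B^*$ satisfies

$$
(Sq,q)=\sup_{w\in W}\frac{\langle Bw,q\rangle^2}{\|w\|_W^2}=\epsilon^2b(q;U)+\|q\|_{-1}^2,\qquad b(q;U)=\sup_{u\in U}\frac{(q,Tu)^2}{|u|_1^2}.\tag{3.1}
$$

Our task is to identify $b$. We write $\sigma_\delta=\epsilon^2\Phi_\delta+\lambda^{-1}$, where

$$
\Phi_\delta(\lambda)=\int_\delta^\infty\frac{t^{1-k}}{1+t^2\lambda}\,dt+\frac{\ell^{-k}}\lambda .
$$

Note that $\Phi_\delta\simeq\Phi_{\delta'}$ if $\delta\simeq\delta'$, and that

$$
\Phi_\delta(\lambda)\gtrsim\delta^{2-k}\qquad\text{if }\delta^2\lambda\lesssim1.\tag{3.2}
$$

The following lemma is the main step. Of the mesh conditions on $\Gamma$ it uses only (2.1).

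**Lemma 3.1.** *For $q\in V_h$ let $b_J(q)=\sup_{x\in X_J}(q,x)^2/|x|_1^2$. Then, uniformly in $J\ge0$,*

$$
b_J(q)+t_J^{2-k}R_{t_J}(q)\simeq\|q\|_{\Phi_{t_J}}^2.
$$

*Proof.* Put $\mu_j=t_j^{2-k}R_{t_j}(q)$. Split the integral in $\Phi_{t_J}$ dyadically. Its part over $t>\ell$ is at most $\ell^{-k}/\lambda$, so

$$
\|q\|_{\Phi_{t_J}}^2\simeq\ell^{-k}\|q\|_{-1}^2+\sum_{j=0}^J\mu_j.\tag{3.3}
$$

*Upper bound.* Write $x\in X_J$ as $P_0x+\sum_{j=1}^Jx_j$ with $x_j=(P_j-P_{j-1})x$. By (2.3), Lemma 2.3(a) and the inverse inequality,

$$
(q,P_0x)^2\lesssim\ell^{-k}\|q\|_{-1}^2|P_0x|_1^2,\qquad(q,x_j)^2\lesssim\mu_j\,t_j^{-2}\|x_j\|_{0,\Omega}^2 .
$$

The Cauchy–Schwarz inequality and (2.4) bound $b_J(q)$ by a multiple of (3.3).

*Lower bound.* Let $\beta_j=t_j^2\sup_{x\in X_j}(q,x)^2/\|x\|_{0,\Omega}^2$. Choose $x_j\in X_j$ with $(q,x_j)=t_j^{-2}\|x_j\|_{0,\Omega}^2=\beta_j$. Testing with $\sum_jx_j$ and using (2.5), we get

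$$
\sum_{j=0}^J\beta_j\lesssim b_J(q).\tag{3.4}
$$

Let $E_j$ be the map of Lemma 2.3(b) for $X_j$. For $j\ge1$ we let $\omega$ consist of the elements meeting $\Gamma$. For $j=0$ we take $\omega=\overline\Omega$, which (G2) allows. Splitting $g=E_jg+(g-E_jg)$ and using (2.3) gives

$$
(q,g)^2\lesssim t_j^{k-2}\beta_j\|g\|^2+R_{t_j}(q)\,t_j^2a(g),\qquad g\in V.
$$

Let $1\le m\le j$ and take $g=(1+t_{j-m}^2\Lambda)^{-1}q$. Then

$$
(q,g)=\|g\|^2+4^mt_j^2a(g)=R_{t_{j-m}}(q),
$$

and hence $R_{t_{j-m}}(q)\lesssim t_j^{k-2}\beta_j+4^{-m}R_{t_j}(q)$. Multiplication by $t_{j-m}^{2-k}$ yields

$$
\mu_{j-m}\le C\big(2^{m(2-k)}\beta_j+2^{-mk}\mu_j\big),
$$

with $C$ independent of $m$. Because $k\ge1$, we can fix $m$ with $C2^{-mk}\le\frac12$. Summing over $m\le j\le J$ and using (3.4), we find

$$
\sum_{j=0}^{J-m}\mu_j\le C'b_J(q)+\frac12\sum_{j=0}^J\mu_j.
$$

At most $m$ terms are missing on the left. Each is $\lesssim\mu_J$, since $R_t(q)$ decreases in $t$. Thus

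$$
\sum_{j=0}^J\mu_j\lesssim b_J(q)+\mu_J.
$$

Finally take $g=\Lambda^{-1}q$, so that $(q,g)=a(g)=\|q\|_{-1}^2$. Since $|E_0g|_1^2\lesssim\ell^ka(g)$, the splitting $g=E_0g+(g-E_0g)$ gives

$$
(q,g)^2\lesssim\big(\ell^kb_J(q)+\ell^2R_\ell(q)\big)a(g).
$$

Hence $\ell^{-k}\|q\|_{-1}^2\lesssim b_J(q)+\mu_0$, and (3.3) completes the proof. ∎

Circle averages also involve scales below $\rho$. At a junction $T_\rho u$ is in general discontinuous, so these scales must be measured branch by branch. Let $V_*\supset V$ consist of the functions that are $H^1$ on each branch and vanish at clamped ends. Let $\Lambda_*$ be the operator of the branchwise form $a$ on $V_*$, and define the mutually dual norms

$$
\|g\|_Y^2=((1+\rho^2\Lambda_*)^{1/2}g,g),\qquad\|q\|_*^2=((1+\rho^2\Lambda_*)^{-1/2}q,q).
$$

**Lemma 3.2.** *Let Assumption 2.2 hold.*

*(a) For $u\in H_0^1(\Omega)$ we have $\|T_\rho u\|_Y^2\lesssim|u|_1^2+\rho^{-2}\|u\|_{0,\Omega}^2$.*

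*(b) Each $g\in V_*$ equals $T_\rho u$ for some $u\in H^1_0(\Omega)$ with $|u|_1\lesssim\|g\|_Y$.*

*(c) Let $x\in H_0^1(\Omega)$ be piecewise linear on a shape-regular mesh whose elements within distance $\rho$ of $\Gamma$ have diameter $\simeq t$, where $\rho\lesssim t\lesssim\ell$. Then $\|T_\rho x-x\|_Y\lesssim|x|_1$.*

*Proof.* Branches have length at least $\rho$, so by (G1) their $3\rho$-neighborhoods have bounded overlap. For (a) and (b) we may therefore work on one branch $e$. Let $(\lambda_i,\xi_i)$ be the orthonormal eigenpairs of $\Lambda_*$ on $e$, and put $\eta_i=(\rho^{-2}+\lambda_i)^{1/2}$. For $g=\sum g_i\xi_i$ we have $\|g\|_Y^2=\rho\sum\eta_ig_i^2$.

(a) By density, let $u\in C_c^\infty(\Omega)$. For $r\le\rho$ its angular mean vanishes at clamped ends. Expand this mean as $\sum f_i(r)\xi_i(s)$. Since $\rho\eta_i\ge1$, the one-dimensional trace inequality gives

$$
\rho\,\eta_if_i(\rho)^2\lesssim\int_{\rho/2}^\rho\big(f_i'^2+\eta_i^2f_i^2\big)\,r\,dr.
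$$

Summation over $i$ proves (a).

(b) The function $w(s,r)=\sum g_i\xi_i(s)\exp(-\eta_i|r-\rho|)$ satisfies

$$
\int_{\mathbb R}\int_e|\nabla w|^2+\rho^{-2}w^2\,ds\,dr\lesssim\sum\eta_ig_i^2.
$$

Extend $w$ by zero across clamped ends and by even reflection across the others. Using the boxes of Assumption 2.2, choose a smooth function

$$
\chi=\zeta(r)\sum_m\chi_m(s)\vartheta_m(\theta),\qquad|\chi|+\rho|\nabla\chi|\lesssim1.
$$

Here $\zeta(\rho)=1$, the $\chi_m$ form a partition of unity on $e$ of width $\simeq\rho$, each $\vartheta_m$ has mean one, and each summand is compactly supported in one box. Then $u_e=\chi w$ lies in $H^1_0(\Omega)$ and $|u_e|_1^2\lesssim\rho\sum\eta_ig_i^2$. Moreover $T_\rho u_e$ equals $g$ on $e$ and vanishes on the other branches. Take $u=\sum_eu_e$.

(c) For $y\in\Gamma$ let $D(y)$ be the maximum of $|\nabla x|$ over the elements meeting $\overline B(y,\rho)$. The function $g=T_\rho x-x$ lies in $V_*$, and $|g|+\rho|g'|\lesssim\rho D$. By (G1), $\|D\|^2\lesssim t^{-2}|x|_1^2$. Hence $\|g\|_Y^2\le\|g\|^2+\rho^2a(g)\lesssim|x|_1^2$. ∎

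**Theorem 3.3.** *Let Assumption 2.1 hold and let $W=H^1_0(\Omega)\times V$. Let $Q$ be the completion of $V$ in the following norm.*

*(a) If $k=1$ and $T$ is the trace, $\|q\|_Q^2=\|q\|_{\sigma_0}^2$.*

*(b) If $T=T_\rho$ and Assumption 2.2 holds, $\|q\|_Q^2=\|q\|_{\sigma_\rho}^2+\epsilon^2\|q\|_*^2$.*

*Then $\mathcal A:W\times Q\to W^*\times Q^*$ is an isomorphism, and the norms of $\mathcal A$ and $\mathcal A^{-1}$ are bounded independently of $\epsilon$, $\rho$ and $\ell$.*

*Proof.* Since $A$ is the Riesz map of $W$, Brezzi's theorem [4] reduces the claim to $(Sq,q)\simeq\|q\|_Q^2$. By (3.1) it suffices to show, in the two cases respectively,

$$
b(q;H_0^1)\simeq\|q\|_{\Phi_0}^2,\qquad b(q;H^1_0)\simeq\|q\|_{\Phi_\rho}^2+\|q\|_*^2.\tag{3.5}
$$

We prove this for $q\in V_h$, for any $V_h$ satisfying (2.1).

In case (a), let $J\to\infty$ in Lemma 3.1. The union of the $X_J$ is dense in $H^1_0(\Omega)$, the trace is continuous into $L^2(\Gamma)$, and $t_JR_{t_J}(q)\le t_J\|q\|^2\to0$.

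In case (b), choose $J$ with $t_J\simeq\rho$. For $u\in H^1_0(\Omega)$ and $x=P_Ju$, Lemma 3.2(a),(c) and (2.4) give $\|T_\rho u-x\|_Y\lesssim|u|_1$. Hence $b(q;H^1_0)\lesssim b_J(q)+\|q\|_*^2$. Conversely, Lemma 3.2(b) with $g=(1+\rho^2\Lambda_*)^{-1/2}q$ gives $\|q\|_*^2\lesssim b(q;H^1_0)$. Lemma 3.2(c) then gives $b_J(q)\lesssim b(q;H_0^1)$. Thus

$$
b(q;H_0^1)\simeq b_J(q)+\|q\|_*^2.
$$

Since $V_h\subset V_*$, we also have

$$
R_{t_J}(q)\simeq R_\rho(q)\le((1+\rho^2\Lambda_*)^{-1}q,q)\le\|q\|_*^2.
$$

Lemma 3.1 with $k=2$ now yields (3.5). ∎

For a fixed polygonal geometry, part (a) is Theorem 3.1 of [12]. If $V_*=V$, as for disjoint straight vessels with clamped ends, the norm in (b) is equivalent to the one induced by

$$
\epsilon^2\log\big(1+\rho^{-1}\Lambda^{-1/2}\big)+(1+\epsilon^2\ell^{-2})\Lambda^{-1}.
$$

The logarithm behaves like the weighted $H^{-1/2}$ norm of [8] only at frequencies above $1/\rho$.

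### 3.1. Stable subspaces

From now on $V_h$ is a finite element space and $U=U_H$. We write $\omega$ for the union of the elements of the bulk mesh that meet $\Gamma$.

**Lemma 3.4.** *Let $T$ be the trace. For all $h$ and $H$,*

$$
b(q;U_H)+H^{2-k}\|q\|^2\simeq\|q\|_{\Phi_H}^2+H^{2-k}\|q\|^2,\qquad q\in V_h.
$$

*Proof.* Choose $J$ with $t_J\simeq H$. Let $u\in U_H$ and $x\in X_J$. On each $K\subset\omega$,

$$
\|u-x\|_{L^\infty(K)}^2\lesssim H^{-n}\|u-x\|_{0,K}^2+H^2\|\nabla(u-x)\|_{L^\infty(K)}^2.
$$

Multiply by $|\Gamma\cap K|\lesssim H^d$, apply inverse estimates on each of the two meshes, and sum. This gives

$$
\|u-x\|^2\lesssim H^{-k}\|u-x\|_{0,\omega}^2+H^{2-k}\big(|u|_1^2+|x|_1^2\big).
$$

The choice $x=P_Ju$ shows that $b(q;U_H)\lesssim b_J(q)+H^{2-k}\|q\|^2$. The choice $u=Zx$ shows that $b_J(q)\lesssim b(q;U_H)+H^{2-k}\|q\|^2$. Now apply Lemma 3.1 and $R_{t_J}(q)\le\|q\|^2$. ∎

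For circle averages, let $V_{*,h}\subset V_*$ be the subspace of functions that are piecewise linear on the mesh of $\Gamma$. Let $\Lambda_{*,h}$ be the operator of $a$ on $V_{*,h}$. With $\delta=\rho+H$, put

$$
\|q\|_{*,h}^2=((1+\delta^2\Lambda_{*,h})^{-1/2}q,q).
$$

**Theorem 3.5.** *Let Assumption 2.1 and the mesh conditions of §2 hold. There is $c>0$, independent of $\epsilon,h,H,\rho,\ell$, such that the following hold uniformly in these parameters and in $q\in V_h$.*

*(a) Let $T$ be the trace and $k\ge1$. If the meshes are matched or $H\le ch$, then $(Sq,q)\simeq\|q\|_{\sigma_H}^2$.*

*(b) Let $T=T_\rho$ and let Assumption 2.2 hold. If $H\le ch$, then $(Sq,q)\simeq\|q\|_{\sigma_\delta}^2+\epsilon^2\|q\|_{*,h}^2$.*

*Proof.* (a) By (2.2) and (3.2), $H^{2-k}\|q\|^2\lesssim\|q\|_{\Phi_H}^2$. In view of Lemma 3.4 it remains to show $H^{2-k}\|q\|^2\lesssim b(q;U_H)$. For this it suffices to find $u\in U_H$ with

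$$
(q,u)\ge\tfrac12\|q\|^2,\qquad|u|_1^2\lesssim H^{k-2}\|q\|^2.
$$

On matched meshes, extend $q$ by zero nodal values. Otherwise take $u=Eq$ from Lemma 2.3(b). Then $\|q-u\|\lesssim(H/h)\|q\|$, which is at most $\frac12\|q\|$ for small $c$.

(b) Suppose first that $H\le c_1\min(\rho,h)$, with $c_1\le\frac12$ to be chosen. Then $\delta\simeq\rho$. The $L^2$ projection onto $V_{*,h}$ is $a$-stable. As in (2.3), the resolvents of $\Lambda_*$ and $\Lambda_{*,h}$ therefore define uniformly equivalent forms on $V_{*,h}$. The formula

$$
(1+z)^{-1/2}=\frac2\pi\int_0^\infty\frac{d\tau}{1+\tau^2+z}
$$

then gives $\|q\|_*\simeq\|q\|_{*,h}$.

Let $u\in H_0^1(\Omega)$ and $w=u-Zu$. The radial trace inequality on the layers $L_e=\{s\in e,\ \rho-H<r<\rho\}$ gives

$$
\|T_\rho w\|^2\lesssim\rho^{-1}\sum_e\big(H^{-1}\|w\|_{0,L_e}^2+H|w|_{1,L_e}^2\big)\lesssim\frac H\rho\,|u|_1^2.
$$

Together with (3.5) this yields

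$$
b(q;U_H)\lesssim\|q\|_{\Phi_\delta}^2+\|q\|_{*,h}^2\lesssim b(q;U_H)+\frac H\rho\|q\|^2.
$$

By the inverse inequality, $\|q\|_{*,h}^2\gtrsim\min(1,h/\rho)\|q\|^2$. The last term above is therefore $\lesssim c_1\|q\|_{*,h}^2$. We fix $c_1$ so small that it can be absorbed.

It remains to treat $H\le ch$ with $c\le c_1$ and $\rho<H/c_1$. Now $\delta\simeq H$. By Lemma 3.2(c), $\|T_\rho u-u\|\lesssim|u|_1$ on $U_H$. Lemma 3.4 with $k=2$ thus gives, also for $T=T_\rho$,

$$
b(q;U_H)+\|q\|^2\simeq\|q\|_{\Phi_\delta}^2+\|q\|^2.
$$

On the spectrum of $\Lambda$ we have $\Phi_\delta\ge\frac12\log(1+c'h^2/H^2)$, with $c'>0$ independent of $c$. For small $c$ the terms $\|q\|^2$ are absorbed by $\|q\|_{\Phi_\delta}^2$. Since $\|q\|_{*,h}\le\|q\|$, the claim follows. ∎

**Remark 3.6.** For $k=1$ and matched meshes, quasi-uniformity is not needed: shape regularity and (2.1) imply $S\simeq\sigma_0(\Lambda)$. The upper bound follows from (3.5). For the lower bound let $g=\Phi_0(\Lambda)q$. Resolvent forms increase when $V_h$ is enlarged to $V$, so (3.5) for $V$ gives $\|\Pi p\|_{\Phi_0}^2\lesssim b(p;H^1_0)$ for $p\in V$. Hence $(p,g)^2\lesssim b(p;H_0^1)\|q\|_{\Phi_0}^2$. By duality, $g=Tu$ with $|u|_1\lesssim\|q\|_{\Phi_0}$. Choose the averaging facets of $Z$ in $\Gamma$ for vertices on $\Gamma\setminus\partial\Omega$. Then $Zu$ has trace $g$, and testing with it gives $b(q;U_H)\gtrsim\|q\|_{\Phi_0}^2$.

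### 3.2. Discrete preconditioner and its spectrum

Let $\mathbb A$ be the matrix of $\mathcal A$ on $U_H\times V_h\times V_h$, and let $\mathsf A_U$ be the bulk stiffness matrix. Let $\mathsf A$ and $\mathsf M$ be the matrices of $a$ and $(\cdot,\cdot)$ on $V_h$. As in [12], write $\mathsf{AU}=\mathsf{MUD}$ with $\mathsf D$ diagonal and $\mathsf U^\top\mathsf{MU}=\mathsf I$. For the trace we set

$$
\mathbb B=\operatorname{diag}(\mathsf A_U^{-1},\mathsf A^{-1},\mathsf N),\qquad\mathsf N=\mathsf U\,\sigma_H(\mathsf D)^{-1}\mathsf U^\top.\tag{3.6}
$$

Only the scalar function applied to the eigenvalues differs from [12].

For circle averages, $\mathsf N^{-1}$ is the matrix of $\|q\|_{\sigma_\delta}^2+\epsilon^2\|q\|_{*,h}^2$. If $\rho\lesssim h$, then by (3.2) the second term can be dropped, and (3.6) applies with $\sigma_\delta$.

**Corollary 3.7.** *Under the hypotheses of Theorem 3.5, the spectral condition number of $\mathbb{BA}$ is bounded independently of $\epsilon,h,H,\rho$ and $\ell$.*

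*Proof.* Let $\mathsf S$ be the matrix of the Schur complement. Eliminating the primal variables as in [14] shows that the eigenvalues of $\mathbb{BA}$ are $1$ and

$$
\tfrac12\big(1\pm\sqrt{1+4\nu}\big),\qquad\nu\in\operatorname{spec}(\mathsf{NS}).\tag{3.7}
$$

By Theorem 3.5, $\nu\simeq1$. ∎

Each block may be replaced by a spectrally equivalent one, for example a uniform multigrid preconditioner for $\mathsf A_U$.

### 3.3. Relation to fractional Laplacian preconditioners

Let $S_0$ be the operator of the form $b(\cdot\,;U_H)$. Conjecture 3.2 in the arXiv version of [11] asserts that for the 3D–1D trace some fixed negative power of $\Lambda$ preconditions $S_0$ with bounded condition number. We show that this fails even for intersections of any number of weighted Sobolev spaces.

**Theorem 3.8.** *Fix a network $\Gamma\subset\overline\Omega\subset\mathbb R^3$ satisfying Assumption 2.1. Let $T$ be the trace, let the meshes be matched and satisfy the conditions of §2, and let $h\to0$. Let $\mathcal F$ be the set of finite sums $f(\lambda)=\sum c_i\lambda^{s_i}$ with $c_i>0$ and $s_i\in\mathbb R$. Then*

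$$
\inf_{f\in\mathcal F}\operatorname{cond}\big(f(\Lambda)^{-1}S_0\big)\simeq\frac{\log(1/h)}{\log\log(1/h)},
$$

*with constants depending on $\Gamma$. The same holds for $S$ at any fixed $\epsilon>0$.*

*Proof.* The eigenvalues of $\Lambda$ satisfy $\lambda_i\simeq i^2$ for $1\le i\le\dim V_h\simeq1/h$. This follows from $\lambda_1\gtrsim1$ and Dirichlet–Neumann bracketing into single segments, on which the forms are equivalent to those of a uniform mesh.

Put $\tau=\log(\lambda_{\max}/\lambda)$ and $L=\log(\lambda_{\max}/\lambda_1)\simeq\log(1/h)$. The spectrum corresponds to points $\tau_i\in[0,L]$ that include both endpoints and have gaps of size $O(1)$. On the spectrum $\Phi_H\simeq1+\tau$, and for fixed $\epsilon$ also $\sigma_H\simeq1+\tau$. Let $F(\tau)=f(\lambda_{\max}e^{-\tau})$. By Theorem 3.5(a) and its proof, both condition numbers are equivalent to the ratio of the largest and smallest values of $(1+\tau_i)/F(\tau_i)$.

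Scale $f$ so that the smallest value is one. Then $F(0)\le1$ and $F(L)\le1+L$. A positive sum of exponentials is log-convex, so

$$
F(\tau)\le(1+L)^{\tau/L},\qquad0\le\tau\le L.
$$

Some $\tau_i$ lies within $O(1)$ of $L/\log L$, and there $F(\tau_i)\lesssim1$. The ratio is therefore $\gtrsim L/\log L$.

Conversely, take $f(\lambda)=\lambda^{-s}$ with $s=L^{-1}\log(1+L)$. Then $1\le(1+\tau)e^{-s\tau}\le1+1/s$ on $[0,L]$, which gives the matching upper bound. ∎

By (3.7), $\operatorname{cond}(\mathbb{BA})\ge\operatorname{cond}(\mathsf{NS})^{1/2}$ for every positive definite $\mathsf N$. Hence these norms do not give a robust preconditioner for the full system either. The growth is very slow, which is consistent with the good performance reported in [11] at practical resolutions.

## 4. Corrected preconditioner for arbitrary mesh ratios

In this section $T$ is the trace and no relation between $h$ and $H$ is assumed. If $\dim V_h$ exceeds the dimension of $U_H|_\Gamma$, then $b(q;U_H)=0$ for some $q\ne0$. In that case $S$ and $\sigma_H(\Lambda)$ are not equivalent uniformly in $\epsilon$. We show that the defect is confined to the layer $\omega$ of elements meeting $\Gamma$.

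Write $K[v]=(Kv,v)$ for an operator $K$ on $V_h$. Dualizing (3.1) gives

$$
S^{-1}[v]=\min_{u\in U_H}\big\{|u|_1^2+a(v-\epsilon\Pi u)\big\}.
$$

Define $G$ by

$$
G[v]=\min_{u\in U_H}\big\{\|u\|_{1,\omega}^2+a(v-\epsilon\Pi u)\big\}.
$$

Thus $G$ is the inverse Schur complement of the saddle point problem in which the bulk form is replaced by the $H^1(\omega)$ inner product.

**Theorem 4.1.** *Let Assumption 2.1 and the mesh conditions of §2 hold, let $T$ be the trace, and put $\gamma=\epsilon^2H^{2-k}$. Then*

$$
S^{-1}\simeq G+(\sigma_H(\Lambda)+\gamma)^{-1}
$$

*uniformly in $\epsilon,h,H,\ell$ and the position of $\Gamma$ in the bulk mesh. With the right-hand side as multiplier block in (3.6), the condition number of $\mathbb{BA}$ is uniformly bounded.*

*Proof.* By Lemma 3.4, $\sigma_H(\Lambda)+\gamma\simeq S+\gamma$. Clearly $(S+\gamma)^{-1}\le S^{-1}$, and $G\lesssim S^{-1}$ by the Friedrichs inequality in $\Omega$. It remains to prove

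$$
S^{-1}\lesssim G+(S+\gamma)^{-1}.\tag{4.1}
$$

If $H\le ch$, then $\gamma\lesssim S$ by Theorem 3.5(a) and (3.2), and (4.1) follows. If $\epsilon^2\le H^k$, then $a(\epsilon\Pi u)\lesssim\|u\|_{1,\omega}^2$ by (2.1) and Lemma 2.3(a), so $S^{-1}[v]\le a(v)\lesssim G[v]$.

We may thus assume $h\lesssim H$ and $\epsilon^2>H^k$. We claim that

$$
S^{-1}[w]\lesssim G[w]+\gamma^{-1}\|w\|^2,\qquad w\in V_h.\tag{4.2}
$$

Write $w=v_0+\epsilon\Pi u_0$ with $\|u_0\|_{1,\omega}^2+a(v_0)=G[w]$. With $E:V\to U_H$ from Lemma 2.3(b), set

$$
u_1=u_0+\epsilon^{-1}Ev_0,\qquad v_1=\Pi(v_0-Ev_0).
$$

Then $w=v_1+\epsilon\Pi u_1$. By Lemma 2.3(b), (2.1) and $\epsilon^{-2}H^k<1$,

$$
\|u_1\|_{1,\omega}^2+a(v_1)+H^{-2}\|v_1\|^2\lesssim G[w].
$$

Moreover, (2.2) and Lemma 2.3(a) give $\|u_1-\Pi u_1\|^2\lesssim H^{2-k}\|u_1\|_{1,\omega}^2$. Lemma 2.3(c) now yields

$$
\begin{aligned}
H^{-2}\|u_1\|_{0,\omega}^2&\lesssim H^{k-2}\|\Pi u_1\|^2+G[w]\\
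&=\gamma^{-1}\|w-v_1\|^2+G[w]\lesssim\gamma^{-1}\|w\|^2+G[w],
\end{aligned}
$$

where the last step uses $\gamma^{-1}<H^{-2}$.

Let $u_2\in U_H$ agree with $u_1$ at the vertices of $\omega$ and vanish at all others. It has the same trace as $u_1$, and $|u_2|_1^2\lesssim H^{-2}\|u_1\|_{0,\omega}^2$. Since $S^{-1}[w]\le|u_2|_1^2+a(v_1)$, we obtain (4.2).

Given $v\in V_h$, let $w=\gamma(S+\gamma)^{-1}v$. Then

$$
S^{-1}[v-w]+\gamma^{-1}\|w\|^2=(S+\gamma)^{-1}[v].
$$

Also $G[w]\lesssim G[v]+S^{-1}[v-w]$, because $G\lesssim S^{-1}$. Inserting (4.2) in $S^{-1}[v]\le2S^{-1}[v-w]+2S^{-1}[w]$ proves (4.1). The last assertion follows from (3.7). ∎

## 5. Computational costs

The eigenvalue problem behind (3.6) is the superlinear part of the setup in [12]. Rational approximation avoids it for sums of fractional powers [7]. Since we need only spectral equivalence, a few explicit shifts suffice. We select them by the classical discretization of quasi-concave functions [5].

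**Proposition 5.1.** *Let $0<\delta\lesssim\ell$ and $\psi=(\sigma_\delta+\epsilon^2\delta^{2-k})^{-1}$. On any interval $[\lambda_-,\lambda_+]$ with $\lambda_-\gtrsim1$ there are points $z_1,\dots,z_m$ such that*

$$
\frac14\psi(\lambda)\le\sum_{i=1}^m\psi(z_i)\frac{\lambda}{\lambda+z_i}\le5\psi(\lambda).
$$

*Uniformly in $\epsilon$, $\ell$ and $\lambda_+$, as $\delta\to0$ we have $m=O(\log(1/\delta))$ for $k=1$, $m=O(\log\log(1/\delta))$ for $k=2$, and $m=O(1)$ for $k\ge3$.*

*Proof.* By (1.2), $\psi$ is increasing and $\psi(\lambda)/\lambda$ is decreasing. Let $z_1=\lambda_-$. Let $z_{i+1}$ be the smallest $z\in(z_i,\lambda_+]$ with

$$
\psi(z)\ge2\psi(z_i)\qquad\text{and}\qquad\psi(z)/z\le\tfrac12\psi(z_i)/z_i .
$$

When no such point exists, append $\lambda_+$ and stop.

Consecutive points $z\le z'$ satisfy $\psi(z')\le2\psi(z)$ or $\psi(z)/z\le2\psi(z')/z'$. For $\lambda\in[z,z']$, the term belonging to $z$ in the first case, and to $z'$ in the second, is at least $\psi(\lambda)/4$.

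For the upper bound, note that the $i$th term is at most $\psi(z_i)\min(1,\lambda/z_i)\le\psi(\lambda)$. Set the appended point aside. By geometric decay, the terms with $z_i\le\lambda$ sum to at most $2\psi(\lambda)$, and so do those with $z_i>\lambda$.

To count the points, write $1/\psi=\epsilon^2g+\eta/\lambda$, where $\eta=1+\epsilon^2\ell^{-k}$ and $g$ is $\delta^{2-k}$ plus the integral in (1.2). Let $K=\max g/\min g$ on the interval. Where $\eta/\lambda\ge\epsilon^2g$, the quotient $\psi/\lambda$ varies by a factor of at most $2$. Elsewhere $\psi$ varies by a factor of at most $2K$. Hence $m\le5+\log_2K$. Finally, $K\lesssim1/\delta$ for $k=1$, $K\lesssim\log(2+1/\delta)$ for $k=2$, and $K\lesssim1$ for $k\ge3$. ∎

The corresponding matrix is

$$
\overline{\mathsf N}=\sum_{i=1}^m\psi(z_i)\big(\mathsf M^{-1}-z_i(\mathsf A+z_i\mathsf M)^{-1}\big).
$$

By (3.2), it can replace $\mathsf N$ in the setting of Theorem 3.5(a), and in that of Theorem 3.5(b) when $\rho\lesssim h$. On a fixed network each solve costs $O(n_Q)$ operations, where $n_Q=\dim V_h$, because the matrices are tridiagonal between junctions. For a fixed 3D–1D geometry with matched meshes, the multiplier block can therefore be applied in $O(n_Q\log\log n_Q)$ operations.

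The same matrix realizes the second term in Theorem 4.1. The term $G$ is needed only if $h\lesssim H$, and it then requires one sparse solve with $O(n_Q)$ unknowns. For circle averages with junctions and $h\ll\rho$, the block $\mathsf N$ can be formed by dense linear algebra on $\Gamma$ in $O(n_Q^3)$ operations. We do not give a faster realization in that case.

## 6. Conclusions

Under the assumptions of §2, the $Q$-cap preconditioner extends to every codimension, and to dense networks, once its multiplier block is built from (1.2). In the 3D–1D case this introduces a logarithm of the Laplacian, which fractional powers cannot replace. A correction on one layer of elements handles trace constraints with any mesh ratio. For circle averages, an additional branchwise term gives bounds independent of the radius.

The averaged results assume straight branches of a common radius and, in the discrete case, a sufficiently small ratio $H/h$. Strongly varying radii are not covered, nor are meshes graded along $\Gamma$ in codimension two or more. The results are analytical, and we have not evaluated the constants numerically.

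## Appendix A. Admissible geometries

**Fixed networks.** Let $\Gamma$ be a finite union of segments that meets $\partial\Omega$ in finitely many points. Suppose that $\alpha>0$ or that every component meets $\partial\Omega$. Then Assumption 2.1 holds with $\ell=\operatorname{diam}\Omega$ and with $C_0$ depending on $\Gamma$ and $\alpha$.

Conditions (G1) and (G2) are clear. For a ball $B$ of small radius $r$, any two points of $\Gamma\cap B$ are joined in $\Gamma$ by a path of length $O(r)$. If $B\not\subset\Omega$, each of them is joined by such a path to $\Gamma\cap\partial\Omega$. Integration along these paths gives (G3). For $r$ bounded below, (G3) follows from the inequality $\|v\|^2\le Ca(v)$ on $\Gamma$.

Now let $n=3$ and take the maximal segments as branches. Suppose that $\Gamma$ meets $\partial\Omega$ only at ends of branches that lie in the relative interior of facets. Then Assumption 2.2 holds for all small $\rho$, with $c_0$ independent of $\rho$.

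To see this, let $R$ be large and fixed. At distance at least $R\rho$ from the junctions and boundary points, any box will do. Near each such point, dilation by $1/\rho$ produces a configuration independent of $\rho$. A circular cylinder contains no circles except its cross sections, so each circle of $\Sigma_e$ meets the other cylinders in finitely many points. It also has an open arc in $\Omega$ unless it belongs to a clamped end, where the truncated box lies in $\Omega$. Each $s_0$ therefore admits a box, and compactness gives a uniform $c_0$.

**Lattices.** Let $\Omega=(0,1)^3$, and let $\Gamma$ consist of the lines of the grid of spacing $1/m$, $m\ge2$, that do not lie in $\partial\Omega$. Then (G1) and (G2) hold uniformly in $m$ with $\ell=\sqrt2/m$. Extend $v\in V$ by zero to the infinite lattice. If $B$ meets $\Gamma$ and $B\not\subset\Omega$, the extension vanishes on a fixed fraction of the lattice in a fixed multiple of $B$. Thus (G3) follows from the scale-invariant Poincaré inequality of the cubic lattice. Only two local configurations occur, so Assumption 2.2 holds uniformly for $\rho\le c/m$ with a small absolute constant $c$.
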